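\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pt}[2]{\langle #1,#2\rangle}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\half}{\tfrac12}

\title{Reaching Individual Stability in Single-Peaked\\
Hedonic Diversity Games With Ties Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a {\em hedonic diversity game (HDG)}, every agent is red or blue and ranks coalitions by
their fraction of red agents. \citet{BE20} proved that every HDG has an individually stable
outcome that can be found in polynomial time. They asked whether the agents reach such an
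outcome by better responses, and whether they do so quickly. It is known that better responses
may cycle. We show that, from a suitable initial outcome, they can be forced to carry out any
polynomial-space computation, even if preferences are single-peaked (with ties) and have at
most three indifference classes. Consequently, for such games it is PSPACE-complete to decide
whether some run, or every run, from a given outcome converges. There are also games and
initial outcomes for which all runs converge, but each of them takes $2^{n^{\Omega(1)}}$ steps,
where $n$ is the number of agents. Finally, we consider anonymous games with single-peaked
preferences, where better responses are known to converge. We show that with ties some runs
take $2^{\Omega(\sqrt n)}$ steps, which answers a question of \citet{BBW23}.
\end{abstract}

\section{Introduction}
A city has several amateur choirs, and each of its singers is either a beginner or experienced.
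Some beginners want to be surrounded by strong voices, and others find that intimidating. Some
experienced singers enjoy teaching, provided that the choir still sounds good. Most people have
in mind a range of mixtures that they like and a wider range that they can live with. Nobody
assigns singers to choirs. A singer who sees a better choir applies to it, and is admitted
unless one of its members objects. Her departure changes the mixture in her old choir, which
may prompt somebody else to move. Will the choirs settle down, and how long will this take?

This situation is modeled by {\em hedonic diversity games (HDGs)} \citep{BEI19}, in which
agents are red or blue and care only about the fraction of red agents in their coalition. The
moves just described form the {\em better-response dynamics (IS-BRD)}, and the outcomes at which
the dynamics stops are called {\em individually stable (IS)}. For a central planner,
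individual stability is easy to achieve: \citet{BE20} give a simple polynomial-time algorithm
that finds an IS outcome of any HDG. They also ran IS-BRD on random single-peaked games and
observed convergence within $O(n^2)$ steps on every instance. They singled out the question
of whether IS-BRD must converge, and whether it must do so in polynomially many steps. They
posed it both for HDGs and for anonymous games, in which agents care only about the size of
their coalition.

\citet{BBW23} answered the first part of this question: IS-BRD may cycle in HDGs, even with
strict single-peaked preferences. For general HDGs, they showed that it is NP-hard to decide
whether some run converges and coNP-hard to decide whether all runs do. For single-peaked
anonymous games, they proved that all runs converge, and that $O(n^3)$ steps suffice if
preferences are strict. They left open whether a polynomial bound holds when ties are allowed,
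as they are in the definition of single-peakedness used by Boehmer and Elkind. To our
knowledge, the exact complexity of the two convergence problems for HDGs has also remained
open, and no hardness result was known for single-peaked HDGs.

\smallskip
\noindent{\bf Our Contribution\ }
We show that IS-BRD in HDGs is as powerful as a polynomial-space computer, even though each
agent looks at a single number and has single-peaked preferences over it.

In Section~\ref{sec:hdg}, we turn any space-bounded machine into a single-peaked HDG and an
initial outcome from which the agents have to simulate the machine. Each agent has at most
three indifference classes: an ideal interval of ratios, a wider tolerable interval, and
everything else. At each step the available deviation is unique, up to the choice among
identical agents. Our conclusions therefore hold for every rule for selecting deviations,
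including best responses, uniformly random choice, and choice by a planner. For these games we
obtain the following.
\begin{itemize}
\item Deciding whether some run from a given outcome converges is PSPACE-complete, and so is
deciding whether all runs do.
\item There are instances in which all runs from the given outcome converge, but none does so
in fewer than $2^{n^{\Omega(1)}}$ steps.
\item Finding an IS outcome that is reachable from a given outcome is PSPACE-hard, even under
the promise that all runs converge. Without the reachability requirement, the problem is
solved by the polynomial-time algorithm of Boehmer and Elkind.
\end{itemize}

In Section~\ref{sec:anon}, we construct single-peaked anonymous games with ties in which some
run from the partition into singletons has length $2^{\Omega(\sqrt n)}$. Thus, the polynomial
bound of Brandt et al.\ does not extend to weak orders.

Both constructions rely on ties, and the first one relies on a specially chosen initial
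outcome. We make no claims about strict preferences or random instances.

\smallskip
\noindent{\bf Related Work\ }
Hedonic games and individual stability go back to \citet{DG80}. \citet{BJ02} proved that
single-peaked anonymous games have IS outcomes. \citet{GHKSS23} study the parameterized
complexity of finding stable outcomes in diversity games with any number of classes.

The dynamics of individual deviations has been analyzed in several other classes of hedonic
games. In symmetric additively separable games it converges, but finding a stable outcome is
PLS-complete \citep{GS10}. \citet{ZB25} prove NP- and coNP-hardness of the two convergence
problems for several classes of cardinal hedonic games, and \citet{FGIM25} study convergence
when coalitions must be connected in a graph.

The idea of letting improving moves simulate a space-bounded machine is due to work on
non-cooperative games \citep{FP08,MS09}. There, the game comes with a graph or a system of
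resources that can be used to wire the parts of the machine together. An HDG has no such
structure. Agents cannot recognize one another, and a coalition that admits one red agent
admits every red agent. Moreover, a single-peaked agent who wants two ratios wants all ratios
between them. The main task in our reduction is to control the dynamics under these
constraints.

\section{Preliminaries}\label{sec:prelim}
Let $[n]=\{1,\dots,n\}$. In a {\em hedonic game}, each agent $i$ in a set $N$ of $n$ agents has
a weak order $\succeq_i$ over the {\em coalitions} $C\subseteq N$ that contain her. An
{\em outcome} is a partition $\pi$ of $N$, and $\pi_i$ denotes the coalition of agent $i$. A
move of $i$ from $\pi_i$ to another coalition $C\in\pi\cup\{\varnothing\}$ is an
{\em IS-deviation} if $C\cup\{i\}\succ_i\pi_i$ and $C\cup\{i\}\succeq_j C$ for all $j\in C$. If
$C\succ_j C\cup\{i\}$, we say that $j$ {\em vetoes} the move. An outcome without IS-deviations
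is {\em individually stable}.

A {\em run} of IS-BRD from $\pi$ is a maximal sequence of IS-deviations that starts at $\pi$.
It {\em converges} if it is finite, in which case it ends in an IS outcome. Given a game and an
outcome $\pi$, the problem {\sc Possible Convergence} asks whether some run from $\pi$
converges, and {\sc Necessary Convergence} asks whether all runs from $\pi$ converge.

In an {\em HDG}, $N$ is split into a set $R$ of red agents and a set $B$ of blue agents. Each
agent compares coalitions $C$ by their {\em ratios} $|C\cap R|/|C|$, and her preferences are
given as a weak order over the $O(n^2)$ possible ratios. In an {\em anonymous game}, agents
compare coalitions by their sizes. A game of either kind is {\em single-peaked} if each agent
$i$ has a value (ratio or size) $\rho_i$ such that she weakly prefers $\rho$ to $\rho'$
whenever $\rho$ lies between $\rho_i$ and $\rho'$.

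We say that an agent has {\em three-level preferences} if there are intervals $I\subseteq T$
such that her indifference classes, from best to worst, are $I$, $T\setminus I$, and the
complement of $T$; some of these may be empty. The values in $I$ are {\em ideal} for her, and
she {\em tolerates} the values in $T$. Three-level preferences are single-peaked.

We use the following model of computation. A {\em bit program} has memory cells $1,\dots,\ell$,
states $1,\dots,m$, an address function $a\colon[m]\to[\ell]$, and a partial function
$\delta\colon[m]\times\{0,1\}\to[m]\times\{0,1\}$. A {\em configuration} is a pair
$(q,z)\in[m]\times\{0,1\}^\ell$, and the program comes with an initial configuration. In
configuration $(q,z)$, the program reads $x=z_{a(q)}$. If $\delta(q,x)$ is undefined, it halts.
If $\delta(q,x)=(q',x')$, it writes $x'$ into cell $a(q)$ and moves to state $q'$. A
deterministic Turing machine that is confined to $\ell$ binary tape cells is a bit program
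whose states are the pairs formed by a control state and a head position. Hence, it is
PSPACE-hard to decide whether a bit program halts. It is also PSPACE-hard to find the last
state of a bit program that is promised to halt.

\section{Diversity Games}\label{sec:hdg}
Our main result is the following simulation theorem. We call two agents {\em identical} if they
have the same color and the same preferences.

\begin{theorem}\label{thm:main}
Given a bit program, we can construct in polynomial time an HDG with three-level preferences
and an outcome $\pi^0$ with the following properties.
\begin{enumerate}
\item[(1)] In every outcome reachable from $\pi^0$, any two IS-deviations move identical agents
from the same coalition to the same coalition.
\item[(2)] If the program does not halt, then no run from $\pi^0$ converges.
\item[(3)] If the program halts after $t$ steps, then every run from $\pi^0$ converges and has
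length at least $t$. Moreover, the last state of the program can be computed in polynomial time
from the last outcome of the run.
\end{enumerate}
\end{theorem}

The game has one central coalition, the {\em hub}, and many auxiliary coalitions, the
{\em rooms}. A room stores a number by holding that many red agents in addition to its
permanent members. In one step of the program, the hub first absorbs the red agents stored in
five rooms, and then releases the same total number into five rooms, which may be different
ones. Each time, the current ratio of the hub determines which room comes next.

We start by fixing a convenient scale for ratios. Let $Y$ be a positive integer, to be chosen
later, and set
\[
\Lambda=100Y^2,\qquad L=600\Lambda,\qquad K=\Lambda L,\qquad \pt{c}{y}=c\Lambda+y .
\]
The {\em position} $\pos(r,b)$ of a coalition with $r$ red and $b\ge1$ blue agents is $Lr/b-K$,
rounded to the nearest multiple of $\half$ (upwards in case of a tie). We set
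$\pos(r,0)=+\infty$. The position is a non-decreasing function of the ratio, so every interval
of positions defines an interval of ratios. We refer to $c$ and $y$ as the {\em column} and the
{\em row} of $\pt cy$.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(a)] For all integers $-1\le c\le7$ and $-1\le y\le 2Y$, we have $\pos(K+y,L-c)=\pt cy$.
\item[(b)] Let $u,v\in[0,8\Lambda]$ be multiples of $\half$ with $1\le v-u\le 2Y$. We can
efficiently find positive integers $r,b$, bounded by a polynomial in $Y$, such that
$\pos(r+j,b)=v$ and $\pos(r+j,b+1)=u$ for all $j=0,\dots,Y$.
\item[(c)] For $r=K/2+3\Lambda/4$ and $b=L/2$, we have $\pos(r+1,b)=3\Lambda/2+2$,
$\pos(r,b+1)=-\Lambda/2$, and $\pos(r+1,b+1)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Before rounding, the position is $\pt cy\cdot L/(L-c)$. This differs from $\pt cy$ by at
most $8\Lambda\cdot7/(L-7)<0.1$.

(b) Let $d=v-u$, $b=\lceil (K+v)/d\rceil-1$ and $r=\lceil b(K+v)/L\rceil$. Then $b\ge K/(2d)$,
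so $L/b\le 4Y/\Lambda$. Hence $L(r+j)/b-K=v+\eta$, where $0\le\eta<(Y+1)L/b\le0.08$. It follows
that
\[
\frac{L(r+j)}{b+1}-K=v-\frac{K+v}{b+1}+\frac{\eta b}{b+1}.
\]
Since $db<K+v\le d(b+1)$, the right-hand side lies between $u$ and $u+\eta+d/(b+1)$. As
$d/(b+1)\le d^2/K<0.01$, the two values are rounded to $v$ and $u$, respectively.

(c) Before rounding, the first value is $3\Lambda/2+2$ and the second is
$-\Lambda/2+\Lambda/(600\Lambda+2)$. The third exceeds the second by less than $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first put the program in a normal form. Delete all cells that are not the address of any
state. Next, replace each state by $(\ell+1)\ell$ copies, which additionally record a number in
$\{0,\dots,\ell\}$ (the current number of ones in memory) and a cell (the cell accessed in the
previous step, initially arbitrary). Leave $\delta$ undefined where the recorded number would
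go out of range; this never happens in the actual computation. Writing $m$ for the new number
of states, we obtain a function $\omega\colon[m]\to\{0,\dots,\ell\}$ and a surjective function
$p\colon[m]\to[\ell]$ such that
\begin{equation}\label{eq:normal}
\delta(q,x)=(q',x')\quad\text{implies}\quad
\omega(q')=\omega(q)-x+x'\ \text{ and }\ p(q')=a(q).
\end{equation}
Finally, number the states so that $a$ is non-decreasing, and let $q_0$ be the initial state.

We identify a pair $(q,x)$ with the number $e=2q+x$. We call $e$ a {\em transition} if
$\delta(q,x)$ is defined, and then write $(q',x')=\delta(q,x)$ and $e'=2q'+x'$. Set
\[
g=4m+4,\quad Y=g(2m+\ell+3),\quad \kappa(q)=g\bigl(2m+\ell-2q-\omega(q)\bigr)+1,\quad
\sigma(e)=ge+2e+3+\kappa(q).
\]
Note that $2e+1<g$ and $\kappa(q)\ge1$. By \eqref{eq:normal}, every transition $e$ satisfies
\begin{equation}\label{eq:sigma}
\sigma(e)=g\bigl(2m+\ell+x-\omega(q)\bigr)+2e+4=ge'+2e+3+\kappa(q').
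\end{equation}

\smallskip
\textbf{Construction:}
There are three kinds of agents: fillers, guards and mobile agents. For a {\em filler}, all
ratios other than $0$ and $1$ are ideal. A {\em mobile} agent is described by an interval of
ideal positions and one further position, her {\em door}. She tolerates the smallest interval
that contains her ideal positions and her door. Blue mobile agents are called {\em tenants}.
Red mobile agents are grouped into {\em teams} of identical agents.

Each room has a {\em capacity} $k\le Y$, a {\em blue door} $u$ and a {\em red door} $v$. It is
associated with at most one tenant, whose door is $u$, and with at most one team, whose door is
$v$. Every tenant has exactly one room, whereas a team may have several. The room has $r$ red
and $b$ blue {\em permanent members}. With one exception given below, $r$ and $b$ are obtained
from Lemma~\ref{lem:scale}(b). One red permanent member is the {\em guard} of the room, and the
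others are fillers. The only ideal ratio of the guard is $\frac{r}{r+b+1}$, and she tolerates
the interval $\bigl[\frac{r}{r+b+1},\frac{r+k}{r+k+b}\bigr]$.

The program is encoded by the teams and rooms listed in Table~\ref{tab:main}, each of which
belongs to a column $c\in\{2,\dots,6\}$. A team with {\em range} $[\alpha,\beta]$ consists of
$Y$ agents with ideal interval $[\pt{c}{Y+\alpha},\pt{c}{Y+\beta}]$ and door
$\pt{c}{Y+\beta+\half}$. A room with {\em row} $y$ has a tenant with the single ideal position
$\pt cy$ and door $\pt{c}{y+\half}$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cll}
\hline
column & teams & range\\ \hline
2 & a single team & $[1,Y-1]$\\
3 & one for each cell $j$ &
 smallest interval containing $[2gq+2,\,2gq+g+2]$ for all $q\in a^{-1}(j)$\\
4 & one for each transition $e$ & $[ge+3,\,ge+2e+3]$\\
5 & a single team & $[1,Y-1]$\\
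6 & one for each transition $e$ & $[\sigma(e)+1,\,\sigma(e)+1]$\\ \hline
\end{tabular}

\medskip
\begin{tabular}{cllll}
\hline
column & rooms & row & capacity & team (in the same column)\\ \hline
2 & one for each state $q$ & $2gq+1$ & $2gq+1$ & the single team\\
3 & one for each pair $e=2q+x$ & $ge+2$ & $gx+1$ & the team of cell $p(q)$\\
4 & one for each transition $e$ & $ge'+2e+3$ & $2e+1$ & the team of $e$\\
5 & one for each transition $e$ & $\sigma(e)$ & $\kappa(q')$ & the single team\\
5 & a start room & $0$ & $\kappa(q_0)$ & the single team\\
6 & one for each transition $e$ & $\sigma(e)+1$ & $1$ & the team of $e$\\ \hline
\end{tabular}
\caption{The teams and rooms of columns $2$--$6$.}\label{tab:main}
\end{table}

All rows in the table lie in $[0,Y-1]$, and all ranges and capacities lie in $[1,Y-1]$. In each
column, the teams have disjoint ranges and the rooms have distinct rows. For the ranges in
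column~$3$, this holds because $a$ is non-decreasing. For columns $4$--$6$, it follows from
$2e+1<g$; in particular, $2e \bmod g$ determines $e$. Note also that the rows of the rooms are
odd in columns $2$, $4$ and $6$, and even in columns $3$ and $5$.

We add the following {\em special} mobile agents, who turn the hub around at the two ends of
its cycle.
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
agents & ideal positions & door\\ \hline
a tenant $b_1$ & $[0,\pt10]$ & $\pt{1}{\half}$\\
a tenant $b_0$ & $\{0\}$ & $-\Lambda/2$\\
a team with one agent $r_0$ & $\{\pt1Y\}$ & $3\Lambda/2+2$\\
a team of $Y$ {\em lifters} & $[\pt10,\pt1Y]$ & $\pt{6}{2Y+\tfrac32}$\\ \hline
\end{tabular}
\end{center}
They have three rooms. The room of $b_1$ has no team, capacity $0$, and red door
$\pt{1}{\tfrac32}$. The room of the lifters has no tenant, capacity $Y$, and blue door
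$\pt{6}{2Y+\half}$. Agents $b_0$ and $r_0$ share a room of capacity $1$, whose permanent
members are given by Lemma~\ref{lem:scale}(c).

The permanent members of the hub are fillers. The hub is {\em at $(c,y)$} if it has $K+y$ red
and $L-c$ blue members; by Lemma~\ref{lem:scale}(a), its position is then $\pt cy$ for all
values that we use. Thus, a red agent who enters the hub increases its row by one, and a blue
agent who enters decreases its column by one. Exits have the opposite effects.

An outcome is {\em regular} if it satisfies three conditions. First, it consists of the rooms
and the hub, each with its permanent members, and the hub is at some $(c,y)$ with $0\le c\le7$
and $-1\le y<2Y$. Second, besides its permanent members, each room holds either nobody (it is
{\em empty}), or only its tenant, or between $1$ and $k$ members of its team. Third, all other
mobile agents are in the hub. A room is {\em filled} if it holds $k\ge1$ members of its team,
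and {\em closed} if it is filled or holds its tenant. A regular outcome {\em encodes} the
configuration $(q,z)$ if:
\begin{itemize}
\item the hub is at $(2,Y)$ and contains $r_0$ and all lifters, while $b_0$ and $b_1$ are in
their rooms;
\item for each team of columns $2$--$6$, exactly one of its rooms is filled, and all its other
rooms hold their tenants;
\item the filled room has capacity $2gq+1$ for the team of column $2$, capacity $gz_j+1$ for
the team of cell $j$, and capacity $\kappa(q)$ for the team of column $5$.
\end{itemize}
We let $\pi^0$ encode the initial configuration. The required rooms exist because $p$ is
surjective and column $5$ has a start room. There are at most $Y$ teams in Table~\ref{tab:main},
so the hub contains at most $Y^2+Y+1$ red and at most $Y$ blue mobile agents. Hence, we can
choose its fillers so that it is at $(2,Y)$. All agents have three-level preferences, and their
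number is polynomial in $m+\ell$.

\smallskip
\textbf{Correctness:}
We first determine the IS-deviations in a regular outcome. Fillers are at an ideal ratio, and
they neither move nor veto. Nobody gains by moving to a singleton coalition.

Consider which agents a room admits. If it holds its tenant, its guard vetoes every newcomer.
Otherwise, it admits a red agent if and only if it holds fewer than $k$ team members, and the
newcomer then obtains position $v$. An empty room admits a blue agent, who obtains position
$u$. If a room holds team members, they veto a blue newcomer, because by Lemma~\ref{lem:scale}
they do not tolerate the resulting position. The only exception is the room of the lifters.
There, a blue newcomer would obtain position $\pt{6}{2Y+\half}$, which no tenant tolerates.

A guard can gain only by reaching a position that is a blue door. Being red, she can reach only
red doors and positions of the hub that are non-negative integers. None of these is a blue
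door, so guards do not move.

A tenant tolerates no blue door other than that of her own room. Among the rooms of positive
capacity, a red mobile agent who is not a lifter tolerates the red door of a room only if it
belongs to her team. Also, no mobile agent can obtain an ideal position by joining a room,
while a mobile agent in her room is at a position that she tolerates. Thus, the IS-deviations
are exactly the following.
\begin{description}
\item[Entry:] A mobile agent moves from a room to the hub, the new position of the hub is ideal
for her, and no mobile agent in the hub vetoes the move.
\item[Exit:] A mobile agent who does not tolerate the position of the hub leaves it. A tenant
can move only to her own room, which has to be empty. A lifter can move to any room that admits
a red agent. Any other red agent can move to a room of her own team that admits a red agent.
\end{description}
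In particular, there are no exits to closed rooms.

Now consider an outcome that encodes $(q,z)$, and let $x=z_{a(q)}$ and $e=2q+x$. We follow the
dynamics through four phases. In each of them, we show that the deviation is unique in the
sense of property~(1) and leads to a regular outcome.

\smallskip
{\em Phase 1: reading.} Let
\[
y_1=0,\quad y_2=2gq+1,\quad y_3=ge+2,\quad y_4=ge+2e+3,\quad y_5=\sigma(e),\quad
y_6=\sigma(e)+1 .
\]
Let $T_2$ and $T_5$ be the teams of columns $2$ and $5$, and let $T_3$ be the team of cell
$a(q)$. If $e$ is a transition, let $T_4$ and $T_6$ be its teams in columns $4$ and $6$.
Consider $c\in\{2,\dots,6\}$, where $c\le3$ if $e$ is not a transition. The filled room of
$T_c$ has capacity $y_c-y_{c-1}$, and the range of $T_c$ contains $y_{c-1}+1,\dots,y_c$.
Furthermore, no other team of column $c$ has $y_{c-1}$ in its range. Indeed, for $c=3$ all
lower ranges end by $2gq-g+2$, for $c=4$ they end by $ge-1$, and for $c=6$ all ranges consist
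of an odd number.

Suppose that the hub is at $(c,Y+y_{c-1})$ and all rooms except that of the lifters are closed.
This is initially the case for $c=2$. As long as the hub is at $(c,Y+y)$ with $0\le y<Y$, the
lifters tolerate its position and cannot exit. No tenant can enter, since $\pt{c-1}{Y+y}$ is
not ideal for any tenant. A red agent can enter only if she belongs to a team of column $c$
whose range contains $y+1$.

Hence, the members of $T_c$ leave their filled room and enter the hub one by one. Nobody vetoes
these entries, since only members of $T_c$ can be affected, and they are not worse off. From
the first entry on, the hub is ideal for $T_c$, so no member of $T_c$ goes back. The tenant of
the room cannot exit until the room is empty. At that point the hub is at $(c,Y+y_c)$ and
contains all of $T_c$, who would veto an entry by a member of another team. Thus, the only
deviation is the exit of the tenant. It closes the room and takes the hub to $(c+1,Y+y_c)$.

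If $e$ is not a transition, the hub arrives at $(4,Y+ge+2)$, and no range in column $4$
contains $ge+3$. There is then no entry and no exit, so the outcome is individually stable.
From now on, assume that $e$ is a transition. Then the hub arrives at $(7,Y+y_6)$. At this
point, all rooms of $T_2,\dots,T_6$ hold their tenants.

\smallskip
{\em Phase 2: the lifters exit.} The lifters do not tolerate any position in column $7$, and
all rooms other than theirs are closed. No red agent finds a position in column $7$ ideal.
Every team of column $6$ has just one room, so the only tenant of column $6$ outside the hub is
that of $e$, and her row is $y_6$. Hence, no entry is possible while the row of the hub exceeds
$y_6$. The $Y$ lifters therefore exit to their room one by one. The hub is now at $(7,y_6)$,
and all rooms are closed.

\smallskip
{\em Phase 3: writing.} Let
\[
y'_6=y_6,\quad y'_5=y_5,\quad y'_4=ge'+2e+3,\quad y'_3=ge'+2,\quad y'_2=2gq'+1,\quad y'_1=0 .
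\]
For $c=6,\dots,2$, let $D_c$ be the room of column $c$ with row $y'_c$. By Table~\ref{tab:main}
and \eqref{eq:sigma}, its capacity is $y'_c-y'_{c-1}$. Its team is $T_c$; for $c=3$, this uses
$p(q')=a(q)$. Throughout this phase, the column of the hub is at least $2$ and its row is less
than $Y$, so no red agent can enter.

Suppose that the hub is at $(c+1,y'_c)$ and all rooms are closed. This is initially the case
for $c=6$. The only candidate for a deviation is the entry of the tenant of $D_c$, who is in
her room. No mobile agent in the hub tolerates $\pt{c+1}{y'_c}$: the lifters have left, and the
rows of the rooms in column $c+1$, if there are any, differ from $y'_c$ in parity. Hence,
nobody vetoes the entry, and the hub moves to $(c,y'_c)$.

Now $D_c$ is the only room that is not closed, and the members of $T_c$, all $Y$ of whom are in
the hub, can exit to it. The tenant cannot return: at first the hub is ideal for her, and
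afterwards $D_c$ is not empty. It remains to check that no other tenant enters before $D_c$ is
filled. This would require a tenant outside the hub with an ideal position $\pt{c-1}{y}$, where
$y'_{c-1}<y\le y'_c$. There is no such tenant:
\begin{itemize}
\item for $c=6$, the only such $y$ is odd, whereas the rows in column $5$ are even;
\item for $c=5$, the only tenant of column $4$ outside the hub is that of $e$, whose row is
$y'_4$;
\item for $c=4$, all rows in column $3$ are congruent to $y'_3$ modulo $g$, and $y'_4-y'_3<g$;
\item for $c=3$, all rows in column $2$ are congruent to $y'_2$ modulo $2g$, and
$y'_3-y'_2<2g$;
\item for $c=2$, no position $\pt1y$ with $0<y<Y$ is ideal for a tenant.
\end{itemize}
So members of $T_c$ exit until $D_c$ is filled. The hub is then at $(c,y'_{c-1})$, and all
rooms are closed again. The phase ends with the hub at $(2,0)$. The newly filled rooms in
columns $2$, $3$ and $5$ have capacities $2gq'+1$, $gx'+1$ and $\kappa(q')$, respectively.

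\smallskip
{\em Phase 4: the lifters return.} During this phase, all rooms of columns $2$--$6$ are closed.
Before each step, the position of the hub is at most $\pt21$, and so is the position that any
entry would produce. No mobile agent of columns $2$--$6$ tolerates such a position, so only
special agents can move or veto. Initially, $r_0$ is the only special agent in the hub. The
following table lists the successive deviations.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llp{8.6cm}}
\hline
hub at & deviation & why there is no other deviation\\ \hline
$(2,0)$ & $b_1$ enters &
 All rooms are closed. An entry would not be ideal for $b_0$ or for a lifter.\\
$(1,0)$ & $b_0$ enters &
 The hub is ideal for $b_1$, who accepts $b_0$ but vetoes a lifter. The room of $r_0$ is
 closed.\\
$(0,0)$ & $r_0$ exits &
 The hub is ideal for $b_0$ and $b_1$. An entry would not be ideal for a lifter.\\
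$(0,-1)$ & $b_1$ exits &
 The room of $b_0$ is filled. An entry would not be ideal for any red agent.\\
$(1,-1)$ & a lifter enters &
 All rooms are closed. An entry would not be ideal for $b_1$ or $r_0$.\\
$(1,0),\dots,(1,Y-2)$ & a lifter enters &
 The hub is ideal for the lifters in it, and they veto $b_1$. The room of $b_0$ is filled. An
 entry would not be ideal for $r_0$.\\
$(1,Y-1)$ & $r_0$ enters &
 All lifters are in the hub, which is ideal for them. They accept $r_0$ but veto $b_1$. The
 room of $b_0$ is filled.\\
$(1,Y)$ & $b_0$ exits &
 The hub is ideal for $r_0$ and the lifters, and they veto $b_1$.\\ \hline
\end{tabular}
\end{center}
After the last of these moves, the hub is at $(2,Y)$ and contains $r_0$ and the lifters, while
$b_0$ and $b_1$ are in their rooms. The outcome therefore encodes the next configuration of the
program.

\smallskip
By induction, every run from $\pi^0$ passes through encodings of all successive configurations
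of the program, and it ends if and only if the program halts. In that case, the hub ends with
$K+Y+ge+2$ red members, from which we recover $e$ and thus the last state. This proves
(1)--(3).
\end{proof}

The next example illustrates the arithmetic of one simulated step.

\begin{example}
Consider a program with one cell and two states that flips its bit forever:
$\delta(1,0)=(2,1)$ and $\delta(2,1)=(1,0)$. It satisfies \eqref{eq:normal} with $\omega(1)=0$
and $\omega(2)=1$, so we can take $g=12$ and $Y=96$. Suppose that the state is $1$ and the bit
is $0$. In Phase~1, the hub absorbs $25$, $1$, $5$, $37$ and $1$ red agents from rooms of
columns $2,\dots,6$. In Phase~3, it releases $1$, $1$, $5$, $13$ and $49$ red agents into rooms
of columns $6,\dots,2$. Both totals are $69$. The room with $49=2g\cdot2+1$ agents stores the
new state $2$, and the room with $13=g+1$ agents stores the new bit $1$.
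\end{example}

We can now determine the complexity of both convergence problems.

\begin{corollary}\label{cor:pspace}
{\sc Possible Convergence} and {\sc Necessary Convergence} are PSPACE-complete for HDGs. They
remain PSPACE-complete for single-peaked HDGs in which every agent has at most three
indifference classes.
\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{thm:main}, because in the constructed game some run
converges if and only if all runs converge, which happens if and only if the program halts.

For membership, note that an outcome can be stored in polynomial space, and an IS-deviation can
be verified in polynomial time. A nondeterministic polynomial-space algorithm can therefore
guess, move by move, a sequence that ends in an IS outcome, or a sequence that visits some
outcome twice. The latter exists if and only if some run is infinite. The claim follows because
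NPSPACE equals PSPACE \citep{Sav70} and PSPACE is closed under complement.
\end{proof}

Knowing in advance that the dynamics converges does not make it fast or predictable.

\begin{corollary}\label{cor:slow}
The following statements hold for single-peaked HDGs in which every agent has at most three
indifference classes.
\begin{enumerate}
\item[(a)] There is a constant $\varepsilon>0$ such that, for infinitely many $n$, some game
with $n$ agents has an outcome from which all runs converge and all runs have length at least
$2^{n^\varepsilon}$.
\item[(b)] Given a game and an outcome $\pi$, it is PSPACE-hard to find an IS outcome that is
reachable from $\pi$ by IS-deviations, even under the promise that all runs from $\pi$
converge.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), consider a binary counter with $\ell$ cells and $\ell$ states. Let $a(q)=q$ and
$\delta(q,0)=(1,1)$ for all $q$, and let $\delta(q,1)=(q+1,0)$ for $q<\ell$. Started in state
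$1$ with all cells equal to $0$, this program halts after at least $2^\ell-1$ steps. The game
obtained from Theorem~\ref{thm:main} has $\ell^{O(1)}$ agents, and (a) follows. For (b), apply
Theorem~\ref{thm:main} to a program that is promised to halt. Every reachable IS outcome is the
end of a run, and so it reveals the last state of the program.
\end{proof}

\section{Anonymous Games}\label{sec:anon}
Corollary~\ref{cor:pspace} has no analogue for single-peaked anonymous games, since in these
games every run from every outcome converges \citep[Theorem~3.4]{BBW23}. If preferences are
also strict, every run has length $O(n^3)$ \citep[Theorem~3.5]{BBW23}. We now show that
strictness cannot be dropped from the second result.

\begin{theorem}\label{thm:anon}
For every $m\ge1$, there is a single-peaked anonymous game with $n=5m(m+3)$ agents, each with
at most four indifference classes, in which some run from the partition into singletons has
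length at least $2^m=2^{\Omega(\sqrt n)}$.
\end{theorem}
\begin{proof}
The game has $m$ levels, each with two active agents. An active agent who visits the next level
attracts both active agents of that level and then abandons them. Each of the two goes on to
visit the level after that, so the number of visits doubles from level to level.

\smallskip
\textbf{Construction:}
Introduce a set $S_j$ of $5j$ fillers for each $j=2,\dots,m+1$, and a set $P_j$ of $5j+3$
fillers for each $j\in[m]$. Fillers are indifferent among all sizes greater than $1$ and prefer
these sizes to size $1$. In particular, they never veto a move. For each $j\in[m]$, add two
agents $f_j$ and $h_j$ with the following indifference classes:
\begin{align*}
f_j&:\ \{5j+2,5j+3\}\succ\{5j+4,5j+5\}\succ\{5j+6,5j+7,5j+8\}\succ\text{all other sizes},\\
h_j&:\ \{5j+3\}\succ\{5j+4,5j+5\}\succ\{5j+6,5j+7,5j+8\}\succ\text{all other sizes}.
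\end{align*}
This game is single-peaked and has $5m(m+3)$ agents.

\smallskip
\textbf{Correctness:}
Level $j$ is {\em at rest} if $P_j\cup\{f_j,h_j\}$ is a coalition and, for $j\ge2$, so is
$S_j$. Level $j\ge2$ is {\em armed} if $P_j$ and $S_j\cup\{f_j,h_j\}$ are coalitions. Level $1$
is armed if $P_1$, $\{f_1\}$ and $\{h_1\}$ are coalitions.

We prove the following claim by downward induction on $j$. Suppose that level $j$ is armed, all
higher levels are at rest, and $S_{m+1}$ is a coalition. Then there is a sequence of at least
$2^{m-j+1}$ IS-deviations that does not affect the lower levels, after which levels $j,\dots,m$
are at rest and $S_{m+1}$ is a coalition.

We perform the steps below first with $i=h_j$ and then with $i=f_j$. In both cases, $i$ starts
in her worst indifference class. Indeed, for $j=1$ she is alone, and for $j\ge2$ her coalition
has size $5j+2$ if $i=h_j$ and size $5j+1$ if $i=f_j$.
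\begin{enumerate}
\item Agent $i$ joins $S_{j+1}$ and improves to size $5j+6$.
\item If $j<m$, agents $f_{j+1}$ and $h_{j+1}$ join this coalition, in this order. They obtain
sizes $5(j+1)+2$ and $5(j+1)+3$, so each of them moves from her second class to her first.
Agent $i$ is indifferent to both moves, and $f_{j+1}$ is indifferent to the second one.
\item Agent $i$ joins the coalition that contains $P_j$ and improves to size $5j+4$ or $5j+5$.
If $i=f_j$, then $h_j$ is already there and is indifferent to this move.
\item If $j<m$, level $j+1$ is now armed, and we apply the induction hypothesis to it.
\end{enumerate}
After both passes, levels $j,\dots,m$ are at rest and $S_{m+1}$ is a coalition. We have made
four deviations if $j=m$, and at least $2\cdot2^{m-j}$ deviations otherwise. This proves the
claim.

From the partition into singletons, the fillers can form the coalitions $S_j$ and $P_j$ by
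joining them one at a time. Next, for each $j\ge2$, agents $f_j$ and $h_j$ can join $P_j$. All
these moves are IS-deviations. Now level $1$ is armed and all other levels are at rest, so the
claim provides at least $2^m$ further deviations.
\end{proof}

Unlike Corollary~\ref{cor:slow}, Theorem~\ref{thm:anon} concerns one particular run. It does
not exclude that a good choice of deviations always leads to stability quickly.

\section{Conclusions}\label{sec:concl}
Individually stable outcomes of HDGs always exist and are easy to compute. We have shown that
deciding whether the agents can reach one from a given outcome is nevertheless PSPACE-complete,
already for single-peaked preferences with three indifference classes. In these games, no rule
for selecting deviations guarantees convergence in polynomial time, even on the instances in
which all runs converge. For single-peaked anonymous games, we have shown that ties alone make
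the difference between cubic and superpolynomial worst-case convergence time.

The main question that remains is whether Theorem~\ref{thm:main} holds for strict single-peaked
preferences. Our construction needs agents who stay in the hub without objecting while its
ratio changes, and such agents are indifferent among many ratios. It would also be valuable to
settle the complexity of the convergence problems when the initial outcome is the partition
into singletons, and to explain the fast convergence that Boehmer and Elkind observed on random
instances. Finally, we do not know whether every outcome of a single-peaked anonymous game with
ties admits some run of polynomial length.

\end{document}
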